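# Active sampling matches the oracle design in kernel regression with unknown kernel weights, and passive sampling cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many labels are needed to match the best training set of size $s$ when the hyperparameters of kernel ridge regression are unknown at labeling time. The function is a zero-mean Gaussian process on a finite set, and its covariance is an unknown nonnegative combination of $J$ known unit-diagonal kernels. Every request carries fresh Gaussian noise of unknown variance, at most $s$ times the signal variance. To come within a sufficiently large constant factor of the optimal risk, passive sampling needs $\Theta(s\log s)$ labels for $J=1$ and $\Theta(s^2)$ for each fixed $J\ge2$, in the worst case over the kernels. Without noise, $O(Js)$ labels suffice. The main result is that active sampling removes this penalty for all kernels: with $s\cdot\mathrm{poly}(J,1/\varepsilon,\log(1/\beta))$ labels, its squared error is at most $1+\varepsilon$ times the optimal risk with probability $1-\beta$. This count depends neither on the number of inputs nor on the range of the hyperparameters. The results concern labels, and the scheme is not computationally efficient.

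**Keywords:** Active sampling; Gaussian process; Kernel ridge regression; Nyström approximation; Passive sampling

## 1. Introduction

When labels are expensive, the choice of the training set is part of the learning problem. A passive scheme makes this choice before it sees any label. An active scheme lets each request depend on the earlier answers.

For a Gaussian process with known covariance and noise variance, the two are equally good. The posterior covariance does not depend on the observed values, so an optimal training set can be fixed in advance; see [2] for a general result of this kind. Leverage scores [3] and determinantal sampling [4] give practical ways to select inputs from the kernel matrix. Giménez-Febrer, Pagès-Zamora and Santamaría [1] relate the risk of kernel ridge regression (KRR) to a regularized Nyström approximation and select the training set by leverage scores. They argue that passive schemes are especially attractive when labels are noisy.

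The best training set, however, depends on hyperparameters that are normally learned from the labels. In [1], the regularization parameter and a separate parameter of the sampling distribution are both tuned on the resulting error. This raises two questions. How much does a passive scheme lose if it must commit before such tuning? Can an active scheme do as well as an oracle that knows the hyperparameters and chooses its training set optimally?

Earlier work addresses related criteria. Zhu and Stein [5] design for prediction with estimated covariance parameters. Krause and Guestrin [6] ask when sequential design helps for Gaussian processes, and bound its benefit for a mutual information criterion through the entropy of the hyperparameters. For stationary kernels on an interval, Avron et al. [7] give a universal sampling distribution, and Meyer and Musco [8] show that tuning over common kernel families costs only a logarithmic factor. Their noise is adversarial, so their error bounds contain its whole energy. An optimal design averages random noise to well below that level, and the difficulty studied here arises in that range. Polynomial gains from adaptivity are known for worst-case approximation problems [9,10] and for best-arm identification [11]. Those results do not concern unknown kernel hyperparameters.

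This paper answers both questions when the covariance is an unknown nonnegative combination of $J$ known unit-diagonal kernels, as in additive models and multiple kernel learning. An input may be labeled repeatedly with independent noise, whose variance is at most $s$ times that of the signal. The table gives the number of labels needed to come within a large fixed factor of an oracle that uses $s$ labels, in the worst case over the kernels.

| Setting | Passive | Active |
|---|---|---|
| No noise, fixed $J$ | $O(s)$ | $O(s)$ |
| Noise, $J=1$ | $\Theta(s\log s)$ | $\Theta(s)$ |
| Noise, fixed $J\ge2$ | $\Theta(s^2)$ | $\Theta(s)$ |

The passive entries allow the hyperparameters to be revealed after labeling, whereas the active scheme is never told them. Its overhead is polynomial in $J$, while the passive overhead can be exponential in $J$ even if the only unknown is which kernels are present. In this model, then, noise is what makes active sampling necessary.

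Section 2 defines the oracle risk and Section 3 treats passive sampling. Section 4 builds the active scheme and states the main result, Theorem 3. Section 5 concludes, and the longer proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $i$th entry of a vector $f$ is $f(i)$. Positive semidefinite is abbreviated PSD, $\preceq$ is the corresponding order, $\dagger$ is the pseudoinverse, and $\mathbb R_+=[0,\infty)$. For PSD $K$, $\tau_s(K)$ is the sum of all but its $s$ largest eigenvalues.

## 2. Optimal sampling and reconstruction with known hyperparameters

Consider $N$ inputs, not necessarily distinct, and known PSD kernel matrices $K_1,\dots,K_J\in\mathbb R^{N\times N}$. Put $m=J+1$. For $\theta=(\theta_0,\dots,\theta_J)\in\mathbb R_+^m$, the function to be recovered is

$$f\sim\mathcal N(0,K_\theta),\qquad K_\theta=\sum_{j=1}^J\theta_jK_j .$$

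A request at input $i$ returns $f(i)$ plus $\mathcal N(0,\theta_0)$ noise, independent of everything else. Each request counts as one label. Repeated requests therefore carry independent noise, whereas [1] attaches a single noise value to each input.

A *design* with $n$ labels is a binary $n\times N$ matrix $S$ with a single 1 in each row, and it produces $y=Sf+w$. A *rule* is a pair $(S,A)$, with estimate $Ay$. Its risk is linear in $\theta$:

$$\mathbb E\|f-Ay\|^2=\theta^Tb,\qquad b_0=\|A\|_F^2,\quad b_j=\operatorname{Tr}\big((I-AS)K_j(I-AS)^T\big)\ \ (j\ge1). \tag{1}$$

For a given design, the best estimator is the posterior mean, that is, KRR with kernel $K_\theta$ and regularization $\theta_0$. Its risk is the trace error of the regularized Nyström approximation,

$$R_\theta(S)=\min_A\theta^Tb=\operatorname{Tr}\big(K_\theta-K_\theta S^T(SK_\theta S^T+\theta_0I)^\dagger SK_\theta\big). \tag{2}$$

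This is the risk function of [1] averaged over the prior. Fix a budget $s\ge1$. The *oracle risk* $R_\theta^*$ is the minimum of (2) over designs with $s$ labels. By (1), it is nondecreasing in each coordinate of $\theta$.

The kernels are *normalized* if their diagonal entries equal 1. The signal variance is then $\kappa=\sum_{j\ge1}\theta_j$, and $\theta$ is called *admissible* if $\theta_0\le s\kappa$.

**Lemma 1.** *It holds that $R^*_\theta\ge\sum_{j\ge1}\theta_j\tau_s(K_j)$. For normalized kernels and admissible $\theta$, it also holds that*

$$N\theta_0/s\le2R_\theta^*. \tag{3}$$

**Proof.** With $s$ labels, $AS$ has rank at most $s$, so $b_j\ge\tau_s(K_j)$ by the Eckart–Young theorem. For (3), assume $\theta_0>0$ and write $K_\theta=\Phi\Phi^T$. The matrix $\Phi^TS^TS\Phi$ has trace $s\kappa$. Hence the posterior covariance satisfies

$$\Phi(I+\Phi^TS^TS\Phi/\theta_0)^{-1}\Phi^T\succeq K_\theta/(1+s\kappa/\theta_0).$$

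Taking traces gives $R_\theta^*\ge N\kappa\theta_0/(\theta_0+s\kappa)\ge N\theta_0/(2s)$. □

The same calculation shows that admissibility only excludes cases in which even the oracle cannot halve the prior risk $N\kappa$.

## 3. Passive sampling with unknown hyperparameters

A passive design may depend on the kernels, on $s$ and on private randomness. It may not depend on $\theta$ or on the labels. The upper bounds below start from a standard use of spectral sparsification in least squares; compare [13].

**Theorem 1.** *For normalized kernels, there are deterministic designs with the following properties.*

*(a) With at most $120Js$ labels, $R_\theta(S)\le10R^*_\theta+N\theta_0$ for all $\theta$.*

*(b) With at most $120Js^2$ labels, $R_\theta(S)\le12R_\theta^*$ for all admissible $\theta$.*

*(c) If $J=1$, with at most $s(122+\log_2s)$ labels, $R_\theta(S)\le11R^*_\theta$ for all admissible $\theta$.*

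*In (a) and (b), the bound is met by an estimator that does not depend on $\theta$.*

**Proof.** Let $\mathcal V$ be spanned by the $s$ leading eigenvectors of every $K_j$, and let $\Pi$ project onto $\mathcal V^\perp$. Put $D_j=\Pi K_j\Pi$, so that $\operatorname{Tr}D_j\le\tau_s(K_j)$. Adjoin to $\mathcal V$ the all-ones vector and the $J$ vectors with entries $(D_j)_{ii}^{1/2}$. The enlarged space has dimension at most $3Js$.

By [12, Theorem 3.1], every $d$-dimensional subspace admits weights $\omega_i\ge0$, at most $4d$ of them nonzero, such that

$$\|g\|^2\le\sum_i\omega_ig(i)^2\le9\|g\|^2$$

throughout the subspace. Apply this to the enlarged space. For an integer $p\ge1$, request input $i$ exactly $n_i=\lceil12Jsp\,\omega_i/N\rceil$ times. Since $\sum_i\omega_i\le9N$, this uses at most $120Jsp$ labels.

Fit the averaged labels by $\omega$-weighted least squares in $\mathcal V$. The fit of any vector $e$ has squared norm at most $\sum_i\omega_ie(i)^2$. Therefore

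$$b_j\le\operatorname{Tr}D_j+\sum_i\omega_i(D_j)_{ii}\le10\tau_s(K_j),\qquad b_0\le\sum_{\omega_i>0}\frac{\omega_i}{n_i}\le\frac Np .$$

Lemma 1 gives (a) for $p=1$ and (b) for $p=s$.

For (c), take each $k=0,\dots,\lceil\log_2s\rceil$ and choose a rule with $s$ labels that minimizes $b_1$ subject to $b_0\le2^kN/s$. Append these designs to the one in (a). Let $b^*$ belong to an oracle rule for $\theta$. If $b_0^*>N$, then $N\theta_0\le R^*_\theta$ and (a) suffices. Otherwise take the smallest $k$ with $b_0^*\le2^kN/s$. By (3), the $k$th rule has risk at most

$$\theta_1b_1^*+\max\{2\theta_0b_0^*,\,N\theta_0/s\}\le3R_\theta^*. \qquad\square$$

Part (a) shows that passive sampling is cheap when $\theta_0=0$. With noise, the orders in (b) and (c) cannot be improved. Call a random passive design with at most $n$ labels *$c$-competitive* if

$$\Pr\big(R_\theta(S)\le cR_\theta^*\big)\ge1/2\quad\text{for every admissible }\theta\text{ with }\theta_0>0. \tag{4}$$

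This definition grants the estimator the true $\theta$ after labeling. The next theorem is proved in Appendix A.

**Theorem 2.** *Let $c\ge1$ and $s\ge80c$. In each case below there are inputs for which every $c$-competitive design obeys the stated bound.*

*(a) For $J=1$ and any prescribed continuous, strictly positive definite, normalized kernel on $\mathbb R$,*
$$n\ge s\lfloor\log_{16}s\rfloor/(40c).$$

*(b) For $J=2$ Gaussian kernels acting on separate groups of features,*
$$n\ge s^2/(800c).$$
*If $N\le2s^2$ is also required, there is an instance with $n\ge s^{3/2}/(320c)$.*

*(c) For $J=2p+1$ Gaussian kernels acting on separate groups of features, where $p\ge1$ and $2^p\le s/4$,*
$$n\ge2^ps/(160c).$$
*Here $N$ is polynomial in $s$ and $c$, and each kernel weight is either zero or one known common value.*

*Parts (b) and (c) hold even if the noise variance is known.*

Theorem 2 covers leverage score sampling with any parameter fixed before labeling, including the greedy variant in [1]. The weights in (b) span an exponentially wide range, and the quadratic bound uses exponentially many copies of some inputs. Part (c) needs neither, and it gives $n=\Omega(s^2)$ with $O(\log s)$ kernels.

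## 4. Active sampling for kernel ridge regression

Estimating $\theta$ first and then using its optimal design is problematic, since $\theta$ need not be identifiable for arbitrary kernels. The scheme below instead tries rules and measures their errors. There are three obstacles. Only one realization of $f$ is available, so the error of a rule need not be close to its risk. The coordinates of $\theta$ have no known scale. Finally, later rules depend on the same $f$ on which they are tested.

### 4.1. Risk function estimation

The error of a rule fails to concentrate when a few directions dominate it. Those directions can be measured and subtracted. The following lemma identifies them for all components at once. Its proof uses a determinant scaling of the kind introduced by Barthe [14] and Forster [15].

**Lemma 2.** *Let $C_0,\dots,C_{m-1}$ be PSD and let $r\ge1$ be an integer. There is a matrix $0\preceq M\preceq I$ with $\operatorname{Tr}(I-M)\le2m^2r$ and*

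$$\|M^{1/2}C_jM^{1/2}\|\le\operatorname{Tr}(MC_j)/r\quad\text{for every }j. \tag{5}$$

**Proof.** Start with $\Pi=I$. While some $\Pi C_j\Pi$ has rank between 1 and $mr$, subtract from $\Pi$ the projector onto its range. Each step annihilates one component permanently, so in the end $\operatorname{rank}(I-\Pi)\le m^2r$. Every $D_j=\Pi C_j\Pi$ is now zero or has rank above $mr$. If all are zero, take $M=\Pi$.

Otherwise, with sums restricted to the nonzero $D_j$, define

$$B=I+\sum_je^{u_j}D_j,\qquad \phi(u)=\log\det B-r\sum_ju_j .$$

Put $\bar u=\max\{0,\max_ju_j\}$. The rank condition gives $\log\det B\ge(mr+1)\bar u-\text{const}$. Hence

$$\phi(u)\ge\bar u+r\sum_j\max\{0,-u_j\}-\text{const},$$

and $\phi$ attains its minimum. At a minimizer, $e^{u_j}\operatorname{Tr}(B^{-1}D_j)=r$.

The matrices $B$ and $\Pi$ commute. Take $M=\Pi B^{-1}$. Then $M^{1/2}C_jM^{1/2}=B^{-1/2}D_jB^{-1/2}$ is either zero, or has norm at most $e^{-u_j}$ and trace $re^{-u_j}$. Finally,

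$$\operatorname{Tr}(I-M)=\operatorname{rank}(I-\Pi)+\operatorname{Tr}(I-B^{-1})\le m^2r+mr. \qquad\square$$

The next lemma is the usual second-moment argument for sampled matrix products [16].

**Lemma 3.** *Let $P_1,\dots,P_k$ be PSD and $\zeta>0$. There is a diagonal $W\succeq0$ with at most $18k^3/\zeta^2$ nonzero entries such that $\Delta=W-I$ satisfies*

$$|\operatorname{Tr}(P\Delta)|\le\zeta\operatorname{Tr}P,\qquad \operatorname{Tr}(P\Delta P'\Delta)\le\zeta^2\operatorname{Tr}P\operatorname{Tr}P' \tag{6}$$

*for all nonnegative combinations $P,P'$ of the $P_a$.*

**Proof.** Discard zero matrices and scale the others to unit trace. Let $T=6k^2/\zeta^2$ and $\pi_i=\min\{1,T\sum_a(P_a)_{ii}\}$. Coordinates with $\pi_i=0$ do not affect (6) and receive weight zero. For the others, independently set $W_{ii}=1/\pi_i$ with probability $\pi_i$, and $W_{ii}=0$ otherwise.

Since $\operatorname{Var}(W_{ii})(P_a)_{ii}\le1/T$, each of the nonnegative variables $(\operatorname{Tr}P_a\Delta)^2$ and $\operatorname{Tr}(P_a\Delta P_{a'}\Delta)$ has mean at most $1/T$. Their sum is thus at most $\zeta^2$ with probability at least $2/3$. The support of $W$ has size at most $3kT$ with probability at least $2/3$. Choose an outcome with both properties. Linearity and bilinearity give (6). □

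Together, these lemmas yield an estimator that also reports a reliable bound on its own error. It is a ridge regression on a few coordinates, in which the diagonal of $I-M$ plays the role of the leverage scores. The proof is in Appendix B.

**Lemma 4.** *Let $C_0,\dots,C_{m-1}$ be PSD, $0<\eta\le1$ and $L\ge1$. There are a set $\mathcal X$ of $\mathrm{poly}(m,L,1/\eta)$ coordinates, a vector $\tilde b$ with $0\le\tilde b_j\le\operatorname{Tr}C_j$, and functions $\hat z\in\mathbb R^N$ and $Z\ge0$ of $(z(i))_{i\in\mathcal X}$ with the following property. For every $\theta\in\mathbb R_+^m$, if $z\sim\mathcal N(0,\sum_j\theta_jC_j)$ and $v=\theta^T\tilde b$, then*

$$|Z-v|\le\eta v,\qquad\|z-\hat z\|\le(1+\eta)\sqrt v \tag{7}$$

*with probability at least $1-12e^{-L}$.*

To apply the lemma, fix an integer $q$. For a *guess* $h\in\mathbb R_+^m$, let $(S,A)$ be an oracle rule for the parameter $h$. A *test* of $h$ first requests the $s$ labels $y$ of this rule. Let $\bar y=f+\bar w$ denote the averages that $q$ further requests at every input would produce. The vector $z=\bar y-Ay$ has covariance $\sum_j\theta_jC_j$, where

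$$C_0=AA^T+I/q,\qquad C_j=(I-AS)K_j(I-AS)^T\quad(j\ge1).$$

The test makes these further requests only on the set $\mathcal X$ from Lemma 4. It uses $s+q|\mathcal X|$ labels, and returns $Z$ and $\hat f=Ay+\hat z$.

The resulting vector $\tilde b(h)$ can be computed without labels, and it satisfies

$$h^T\tilde b(h)\le\Psi(h):=R_h^*+Nh_0/q. \tag{8}$$

A test therefore measures $v(h):=\theta^T\tilde b(h)$, a known linear form in the unknown $\theta$, to small relative error.

### 4.2. Sampling based on estimated risks

It remains to find a guess whose value $v(h)$ is not much larger than $\Psi(\theta)$. Fix $0<\alpha\le1/2$ and $0<\beta<1$. Suppose for now that a query at $h$ returns a number $Y\ge0$ with

$$|Y-v(h)|\le\frac{\alpha}{6m}\min\{Y,v(h)\}. \tag{9}$$

Set

$$G=\lceil2m/\alpha^2\rceil,\qquad t=\big\lceil\log_2\big(2(m+1)(G+1)^m/\beta\big)\big\rceil,\qquad Q=2m(m+1)t .$$

The search maintains upper bounds $U_j$ on $\theta_j$, initially infinite. It runs $m+1$ phases of the following form.

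1. Form all guesses with $h_j\in\{0,U_j/G,2U_j/G,\dots,U_j\}$, taking $h_j=0$ when $U_j=\infty$. Declare them open.

2. While guesses remain open, and for at most $t$ batches, draw $h^1,\dots,h^{2m}$ independently and uniformly from the open guesses. Query them to obtain $Y_1,\dots,Y_{2m}$. Close every open $h$ for which some real vector $\lambda$ satisfies
$$\tilde b(h)=\sum_i\lambda_i\tilde b(h^i),\qquad\sum_i|\lambda_i|Y_i\le2m\sum_i\lambda_iY_i. \tag{10}$$
For one such $\lambda$, record $\bar v(h)=(1+\alpha/3)\sum_i\lambda_iY_i$. If a guess is still open after $t$ batches, abort and return $h=0$.

3. Replace each $U_j$ by the minimum of $U_j$ and all recorded ratios $\bar v(h)/\tilde b_j(h)$ with $\tilde b_j(h)>0$.

The output is a guess with the smallest recorded value. At most $Q$ queries are made.

The analysis of Step 2 combines barycentric spanners [18] with the leave-one-out argument of Clarkson [19], in the form used for inference in [20]. Fixing the scale of one coordinate per phase is reminiscent of Tardos's method [21].

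**Lemma 5.** *Suppose that the answers satisfy (9) and do not depend on future random draws. With probability at least $1-\beta/2$, the output satisfies*

$$v(h)\le(1+\alpha)(1-\alpha)^{-2}\,\Psi(\theta). \tag{11}$$

**Proof.** *Recorded values are accurate.* Put $\hat Y=\sum_i\lambda_iY_i$. By (9) and (10), $|v(h)-\hat Y|\le\alpha\hat Y/3$. Thus

$$v(h)\le\bar v(h)\le(1+\alpha)v(h). \tag{12}$$

Since $\theta_j\tilde b_j(h)\le v(h)$, the inequality $\theta_j\le U_j$ is preserved.

*Aborting is unlikely.* By (9), condition (10) holds whenever

$$\tilde b(h)=\sum_i\lambda_i\tilde b(h^i),\qquad\sum_i|\lambda_i|v(h^i)\le m\,v(h). \tag{13}$$

Indeed, in that case $\sum_i|\lambda_i|Y_i\le(1+\alpha/6)m\,v(h)$ and $\hat Y\ge(1-\alpha/6)v(h)$.

In any list of $2m+1$ guesses, all but at most $m$ have a representation (13) in terms of the others. To see this, first choose a basis among the vectors $\tilde b$ whose value $v$ is zero. Pass to the quotient by their span. Among the remaining normalized vectors $\tilde b/v$, choose a basis of maximal volume for the space they span in the quotient. At most $m$ guesses have been chosen in total. Every unchosen vector of value zero is a combination of the first basis. By Cramer's rule, every unchosen normalized vector has coefficients in $[-1,1]$ on the second basis, modulo the first. Both cases give (13).

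Apply this to the $2m$ draws and one additional independent draw. By exchangeability, the additional guess stays open with probability at most $m/(2m+1)<1/2$. Each batch therefore at least halves the expected number of open guesses. The probability of aborting is at most $(m+1)(G+1)^m2^{-t}\le\beta/2$.

*Some phase contains a good guess.* Call $j$ *tight* if $U_j\le(2m/\alpha)\theta_j$. A tight coordinate remains tight. In a given phase, define $h$ by rounding $\theta_j$ down to the grid on the tight coordinates and setting the others to zero. Then $h\le\theta$, and $h_j\ge(1-\alpha)\theta_j$ on the tight coordinates. By (8) and the monotonicity of $\Psi$,

$$\sum_{j\text{ tight}}\theta_j\tilde b_j(h)\le\frac{\Psi(\theta)}{1-\alpha}.$$

If the other coordinates contribute at most $\alpha v(h)$ to $v(h)$, it follows that $v(h)\le(1-\alpha)^{-2}\Psi(\theta)$. Otherwise one of them satisfies $\theta_j\tilde b_j(h)>\alpha v(h)/m$. By (12), Step 3 makes that coordinate tight. This can happen in at most $m$ phases, so the first case occurs at least once. Applying (12) to the output proves (11). □

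The active scheme runs this search with tests as queries. It then tests the output once more and returns the resulting $\hat f$. Appendix C specifies the parameters, deals with the reuse of $f$, and proves the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $K_1,\dots,K_J$ be any PSD matrices, $s\ge1$ and $\varepsilon,\beta\in(0,1)$. There is a randomized active scheme, independent of $\theta$, that requests at most*

$$s\,\big(2J\varepsilon^{-1}\log(e/\beta)\big)^C$$

*labels and, for every $\theta\in\mathbb R_+^{J+1}$, satisfies*

$$\|f-\hat f\|^2\le(1+\varepsilon)R_\theta^*+\varepsilon N\theta_0/s \tag{14}$$

*with probability at least $1-\beta$ over $f$, the noise and its own randomness. For normalized kernels and admissible $\theta$, the right side is at most $(1+3\varepsilon)R^*_\theta$.*

The requests are made in $O(J^2\log(2J/\varepsilon)+J\log(1/\beta))$ batches, a number independent of $s$ and $N$. The two types of sampling can now be compared under one criterion.

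**Corollary 1.** *Fix $J\ge2$ and $c\ge48$. Require that $\Pr(\|f-\hat f\|^2\le cR_\theta^*)\ge3/4$ for every admissible $\theta$. In the worst case over $N$ and normalized kernels, this takes $\Theta(s)$ labels with active sampling and $\Theta(s^2)$ labels with passive sampling.*

**Proof.** The upper bounds follow from Theorem 3, and from Theorem 1(b) with Markov's inequality.

For the active lower bound, take $N=s$, $K_\theta=I$ and $\theta_0=0$. Then $R_\theta^*=0$, whereas fewer than $s$ requests leave an independent standard normal coordinate unobserved.

For the passive lower bound, condition on the design and the labels. The posterior of $f$ is Gaussian, and its covariance eigenvalues $\sigma_k$ sum to $R_\theta(S)$. For every estimate and every $x>0$,

$$\Pr(\|f-\hat f\|^2\le x)\le e^{1/2}\,\mathbb Ee^{-\|f-\hat f\|^2/(2x)}\le e^{1/2}\prod_k(1+\sigma_k/x)^{-1/2}\le\Big(\frac e{1+R_\theta(S)/x}\Big)^{1/2}.$$

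This is below $1/2$ when $R_\theta(S)>10x$. Taking $x=cR_\theta^*$ shows that a successful passive design is $10c$-competitive. Apply Theorem 2(b), with any additional kernels given weight zero. □

**Remark 1.** The optimality of the tested rules enters only through (8). Suppose a design method for known hyperparameters supplies, for each $h$, a rule with $s$ labels and risk at most $\bar R(h)$, where $\bar R$ is nondecreasing in each coordinate. The same proof then gives (14) with $\bar R(\theta)$ in place of $R^*_\theta$.

## 5. Conclusions

This paper has determined the worst-case order in $s$ of the cost of choosing a training set before the kernel weights and the noise variance are known. In the Gaussian model of Section 2, with normalized kernels and admissible noise, passive sampling pays a factor of order $\log s$ for one kernel and of order $s$ for any larger fixed number. Active sampling pays a factor that is polynomial in the number of kernels and independent of $s$.

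The polynomial in Theorem 3 has a large degree, and the scheme solves optimal design problems for exponentially many guesses. It is not proposed as a practical algorithm, and no numerical tests are reported. It remains open whether the guarantee extends to nonlinear hyperparameters, such as a continuous bandwidth, or to labels whose noise persists across requests.

## Appendix A. Proof of Theorem 2

All the bounds are trivial if $n>s^2$. Only designs with at most $s^2$ labels need be considered, and there are finitely many. For $\theta_0>0$, the risk (2) is continuous in the covariance. Finitely many strict risk inequalities therefore survive small perturbations of the kernels.

### A.1. One kernel

Let $\ell=\lfloor\log_{16}s\rfloor$, $P=\ell4^\ell$ and $k_l=\ell4^l$. Start with $\ell$ groups of $P$ inputs, all at the origin, and fix $\theta_1=1$. At stage $l=1,\dots,\ell$, spread group $l$ evenly over $k_l$ new distinct points near the origin.

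At this stage, let the occupied points $x$ have multiplicities $N_x$ and receive $n_x$ labels. Their kernel matrix $\bar K$ is invertible, so as $\theta_0\downarrow0$,

$$\frac{R_\theta(S)}{\theta_0}=\sum_xN_x\big[(\theta_0\bar K^{-1}+\operatorname{diag}(n_x))^{-1}\big]_{xx}\longrightarrow\sum_x\frac{N_x}{n_x}, \tag{15}$$

where $1/0=\infty$.

Consider the design with $\lfloor s2^{-j-l}/(4\ell)\rfloor$ labels at each point of group $j\le l$, and $\lfloor s/2\rfloor$ labels at the origin if it is occupied. It uses at most $s$ labels. Each floor is at least half its argument, because $4\ell4^\ell\le s$. Its limit in (15) is at most

$$\sum_{j\le l}\frac{8\ell P2^{j+l}}s+\frac{4\ell P}s\le\frac{17Pk_l}s .$$

In contrast, a design with at most $s/(20c)$ labels in group $l$ has limit at least $20cPk_l/s$, by the Cauchy–Schwarz inequality. Choose a noise variance $\theta_0^{(l)}\in(0,1)$ so small that all such designs satisfy $R_\theta(S)>cR^*_\theta$. Place the later groups so close to the origin that these inequalities persist.

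By (4), each group receives more than $s/(20c)$ labels with probability at least $1/2$. Summing expectations gives $n\ge\ell s/(40c)$.

### A.2. A construction for several kernels

Let $r\le s/4$ be a positive integer and $\theta_0=1$. The inputs are a reference point $o$, $P$ copies of each of $r$ targets $k$, and $r^2$ probes $(a,k)$. For each $a^*\in\{1,\dots,r\}$, a nonnegative combination of fixed covariances $\Sigma_1,\dots,\Sigma_J$ will produce

$$f(o)=0,\qquad f(k)=\xi_k,\qquad f(a,k)=\sqrt r\,\xi_k+e_{a,k}.$$

The variables $\xi_k$ and $e_{a,k}$ are independent centered Gaussians with

$$\operatorname{Var}\xi_k\ge1,\qquad\operatorname{Var}e_{a^*,k}\le\frac{2r}s,\qquad\sum_{a\ne a^*}\frac r{\operatorname{Var}e_{a,k}}\le\frac s{80c}. \tag{16}$$

Thus only probe group $a^*$ gives accurate amplified readings of the targets. Section A.3 constructs the $\Sigma_j$.

*The oracle.* Average $\lfloor s/4\rfloor$ labels at $o$ and $\lfloor s/(4r)\rfloor$ labels at each probe $(a^*,k)$. Predict target $k$ by

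$$\bar y_o+(\bar y_{a^*,k}-\bar y_o)/\sqrt r .$$

Its mean squared error is at most $8/s+(8r/s+2r/s)/r=18/s$. Predict all other inputs by $\bar y_o$. Their total risk does not depend on $P$, so choose $P$ to make it at most $rP/s$ for every $a^*$. This rule has risk at most $19rP/s$, and it reproduces constant functions exactly.

If $r^2\le s/2$, one may instead predict each probe by one additional label of its own. The risk outside the targets is then at most $r^2+1$, and $P=2rs$ suffices.

*A passive design.* Suppose it places $n_a$ labels in probe group $a$. A probe labeled $n'$ times adds at most $\min\{rn',r/\operatorname{Var}e_{a,k}\}$ to the posterior precision of $\xi_k$. By (16), the average of these precisions over $k$ is at most $1+n/r+n_{a^*}+s/(80c)$. Jensen's inequality gives

$$R_\theta(S)\ge\frac{rP}{1+n/r+n_{a^*}+s/(80c)}.$$

Since $s\ge80c$,

$$n/r+n_{a^*}<s/(40c)\quad\Longrightarrow\quad R_\theta(S)>20c\,rP/s. \tag{17}$$

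*Passing to Gaussian kernels.* Choose feature vectors $x_i^{(j)}$ with Gram matrix $\Sigma_j$, define

$$(K_j)_{il}=\exp\big(-\|x_i^{(j)}-x_l^{(j)}\|^2/(2D)\big),$$

and multiply all kernel weights by $D$. Expanding the exponential of the inner product gives

$$DK_j=u_ju_j^T+\Sigma_j^{(D)},\qquad u_j(i)=\sqrt D\,e^{-\|x_i^{(j)}\|^2/(2D)} .$$

Here $\Sigma_j^{(D)}$ is PSD. As $D\to\infty$, it tends to $\Sigma_j$, and $u_j-\sqrt D\,\mathbf 1\to0$.

The rule above reproduces constants, so $R^*_\theta<20rP/s$ for large $D$. Dropping the terms $u_ju_j^T$ can only lower $R_\theta(S)$, so (17) also holds for large $D$. All $r$ parameter vectors are then admissible.

A $c$-competitive design must therefore satisfy $n/r+\mathbb En_{a^*}\ge s/(80c)$ for every $a^*$. Averaging over $a^*$ yields

$$n\ge rs/(160c). \tag{18}$$

### A.3. Choice of the covariances

For (b), let $\Lambda=1+160c$. Under $\Sigma_1$, give $\xi_k$ variance $\Lambda^r$ and $e_{a,k}$ variance $(r/s)\Lambda^a$. Under $\Sigma_2$, give them variances $0$ and $(r/s)\Lambda^{-a}$. The weights $(\Lambda^{-a^*},\Lambda^{a^*})$ produce

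$$\operatorname{Var}\xi_k=\Lambda^{r-a^*},\qquad \operatorname{Var}e_{a,k}=(r/s)\big(\Lambda^{a-a^*}+\Lambda^{a^*-a}\big).$$

The sum in (16) is at most $2s/(\Lambda-1)=s/(80c)$, so (16) holds. Taking $r=\lfloor s/4\rfloor\ge s/5$ in (18) gives the quadratic bound. Taking $r=\lfloor\sqrt{s/2}\rfloor\ge\sqrt s/2$ and $P=2rs$ gives the second bound, with $N=1+r^2+rP\le2s^2$.

For (c), let $r=2^p$ and index the probe groups by binary strings of length $p$. One covariance gives each $\xi_k$ variance 1 and sets every $e_{a,k}$ to zero. For each position $i$ and bit $\sigma$, another covariance gives variance $80cs$ to exactly those $e_{a,k}$ with $a_i\ne\sigma$, and zero variance to all other variables.

Assign weight 1 to the first covariance and to the $p$ covariances indexed by $(i,a^*_i)$. Assign weight 0 to the rest. Then $e_{a^*,k}=0$, and all other $e_{a,k}$ have variance between $80cs$ and $80csp$. Hence (16) holds, and $P$ can be chosen polynomial in $s$ and $c$. Equation (18) completes the proof. □

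## Appendix B. Proof of Lemma 4

For a symmetric matrix $F$, a standard Gaussian vector $g$ and $L\ge1$,

$$\Pr\big(|g^TFg-\operatorname{Tr}F|>8L\|F\|_F\big)\le4e^{-L}. \tag{19}$$

This follows by applying [17, Lemma 1] to the positive and negative parts of $F$. For PSD $F$, that lemma bounds each of the two deviations by $2\sqrt L\|F\|_F+2L\|F\|$, except with probability $e^{-L}$.

Set

$$r=\lceil(32L/\eta)^2\rceil,\qquad d=2m^2r,\qquad \zeta=\eta/(100Ld).$$

Take $M$ from Lemma 2 and put $\tilde b_j=\operatorname{Tr}(MC_j)$, $H=I-M$ and $V=H^{1/2}$. Apply Lemma 3 to $H$ and the $m$ matrices $MC_jM$. Let $\mathcal X$ be the support of $W$, so that $|\mathcal X|\le18(m+1)^3/\zeta^2$. Define

$$Z=\min_x\big\{(z-Vx)^TW(z-Vx)+x^TMx\big\},\qquad\hat z=V\hat x, \tag{20}$$

where $\hat x$ is the minimizer. Both depend on $z$ only through its entries in $\mathcal X$.

Write $\rho=Mz$, $E=V\Delta V$ and $u=V\Delta\rho$. By (6), $\|E\|_F\le\zeta d\le1/2$. Substitute $x=Vz+x'$ in (20). Since $V$ and $M$ commute, the objective becomes

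$$z^TMz+\rho^T\Delta\rho-2x'^Tu+x'^T(I+E)x' .$$

The minimizer is therefore unique, and

$$Z=z^TMz+\rho^T\Delta\rho-u^T(I+E)^{-1}u,\qquad z-\hat z=\rho-V(I+E)^{-1}u. \tag{21}$$

The three random quantities are bounded by (19).

First, $M^{1/2}z$ has a covariance of trace $v$. By (5), its spectral norm is at most $v/r$, so its Frobenius norm is at most $v/\sqrt r$. Except with probability $4e^{-L}$,

$$|z^TMz-v|\le\eta v/4 .$$

Second, $\rho$ has covariance $\Gamma=\sum_j\theta_jMC_jM$, and $\operatorname{Tr}\Gamma\le v$. By (6), the absolute trace and the Frobenius norm of $\Gamma^{1/2}\Delta\Gamma^{1/2}$ are at most $\zeta v$. Except with probability $4e^{-L}$,

$$|\rho^T\Delta\rho|\le9L\zeta v\le\eta v/10 .$$

Third, $\mathbb E\|u\|^2=\operatorname{Tr}(H\Delta\Gamma\Delta)\le\zeta^2dv$. The Frobenius norm of a PSD matrix is at most its trace. Except with probability $4e^{-L}$,

$$\|u\|^2\le9L\zeta^2dv\le\eta^2v/1000 .$$

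Insert these bounds into (21), using $\|(I+E)^{-1}\|\le2$, $\|V\|\le1$ and $\|\rho\|^2\le z^TMz$. This gives (7). □

## Appendix C. Proof of Theorem 3

Take $\alpha=\varepsilon/12$, define $Q$ as in Section 4.2, and set

$$\eta=\frac\alpha{18m},\qquad L=(Q+1)\log4+\log\frac{32}\beta,\qquad q=s\Big\lceil\frac{20L}{\alpha\varepsilon}\Big\rceil .$$

At most $Q+1$ tests are run, each with $s+q|\mathcal X|$ labels. This gives the stated label count.

Call a test *successful* if (7) holds and

$$\|\bar w\|^2\le9LN\theta_0/q. \tag{22}$$

By Lemma 4 and (19), the test of a fixed guess fails with probability at most $16e^{-L}$.

The guesses actually tested depend on $f$. To handle this, the answers are rounded and the possible histories are counted, as in adaptive data analysis [22]. The search receives as $Y$ the smallest integer power of $1+\eta$ that is at least $Z$, with $Y=0$ if $Z=0$. If $|Z-v|\le\eta v$, then

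$$|Y-v|\le3\eta\min\{Y,v\},$$

which is (9). Moreover, $(1+\eta)/(1-\eta)\le(1+\eta)^3$. For a given $v$, a successful test can therefore produce at most four values of $Y$.

Generate in advance an independent noise array for each of the $Q+1$ tests, including the entries that will not be requested. Fix $\theta$ and condition on the private randomness of the search. The $k$th guess is a function of the preceding rounded answers. If all preceding tests succeed, it belongs to a set of at most $4^{k-1}$ guesses. This set is determined by $\theta$ and the private randomness, and it does not depend on $f$ or on the noise. A union bound over these sets shows that some test fails with probability at most

$$16\cdot4^{Q+1}e^{-L}=\beta/2 .$$

Now consider an auxiliary run in which the value $Z$ of every failed test is replaced by $v(h)$ before rounding. Its answers always satisfy (9) and do not depend on future draws. By Lemma 5, its output satisfies (11) with probability at least $1-\beta/2$. The two runs agree when no test fails. Hence, with probability at least $1-\beta$, the actual output satisfies (11) and its final test is successful.

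On this event, $f-\hat f=(z-\hat z)-\bar w$. Equations (7), (11) and (22) give

$$\begin{aligned}\|f-\hat f\|^2&\le(1+\alpha)\|z-\hat z\|^2+\frac2\alpha\|\bar w\|^2\\&\le\frac{(1+\alpha)^4}{(1-\alpha)^2}\Big(R_\theta^*+\frac{N\theta_0}q\Big)+\frac{18L}\alpha\,\frac{N\theta_0}q\\&\le(1+\varepsilon)R_\theta^*+\frac{20L}\alpha\,\frac{N\theta_0}q .\end{aligned}$$

The choice of $q$ yields (14). The last assertion of the theorem follows from (3). □
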